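# ASYMPTOTICALLY OPTIMAL DESIGNS FOR DISTINGUISHING BETWEEN TWO COVARIANCE FUNCTIONS OF A RANDOM FIELD

Claude

*Autonomous unpublished manuscript*

Suppose a zero-mean stationary Gaussian field is to be observed without error at $n$ sites in a smooth bounded region $R\subset\mathbb R^d$, $d\ge2$, in order to decide between two spectral densities. The densities share an isotropic power-law tail, and their relative difference is asymptotic to $c|\lambda|^{-\gamma}$, where $c\ne0$, $\gamma>0$ and $\gamma\neq d/2$. When $\gamma>d/2$, a rate of approach to the power law is also assumed. This paper determines the exact asymptotic behavior of the largest attainable Kullback divergence, and the limiting distribution of the sites in every asymptotically optimal sequence of designs. The answer changes at $\gamma_*=d^2/\{2(d-1)\}$, whatever the smoothness of the field. Below $\gamma_*$ the limit is uniform on $R$. Above $\gamma_*$ it is carried by the boundary, with density proportional to a power of the derivative of the divergence with respect to the shape of $R$. At $\gamma_*$ it is a proper mixture of the two. Two Matérn models in the plane with the same spectral tail and different ranges fall exactly at $\gamma_*$. For them, optimal designs send a fixed fraction of the sites to the boundary and lose information of order $n^{-1}$, while a regular grid loses at least order $n^{-1/2}$.

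*AMS subject classifications.* Primary 62K05; secondary 62M30, 60G60, 41A25.

*Key words and phrases.* Spatial design, Kullback divergence, fixed-domain asymptotics, Matérn covariance, boundary layer.

## 1. Introduction

Stein (1990) asked where a Gaussian process should be observed if the aim is to tell two covariance functions apart. He answered the question for two exponential covariance functions on an interval. The present paper answers it for random fields with power-law spectra in two or more dimensions.

Let $R\subset\mathbb R^d$, $d\ge2$, be the closure of a bounded domain with $C^\infty$ boundary. Under $\mathbb P_i$, $i=0,1$, let $z(\cdot)$ be a zero-mean stationary Gaussian field with covariance function $K_i(x)=(2\pi)^{-d}\int e^{i\lambda\cdot x}f_i(\lambda)\,d\lambda$. Write $\langle\lambda\rangle=(1+|\lambda|^2)^{1/2}$ and $m=f_0/f_1-1$. We assume that for some $s>d/2$, $c\ne0$ and positive $\gamma\neq d/2$,

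$$f_i(\lambda)\asymp\langle\lambda\rangle^{-2s},\qquad \lim_{|\lambda|\to\infty}|\lambda|^{2s}f_1(\lambda)=1,\qquad \lim_{|\lambda|\to\infty}|\lambda|^\gamma m(\lambda)=c. \tag{1.1}$$

We also assume that

$$\text{if }\gamma>d/2,\text{ then }\ |\lambda|^{2s}f_1(\lambda)=1+O(|\lambda|^{-\kappa})\ \text{ for some }\kappa>1. \tag{1.2}$$

Condition (1.2) follows from (1.1) if either model is a Matérn model.

For closed $X\subset R$, let $I(X)$ be the Kullback divergence $E_0\log(d\mathbb P_0/d\mathbb P_1)$ based on observing $z(\cdot)$ on $X$. If $\gamma>d/2$, then $I(R)$ is finite, and we put $L(X)=I(R)-I(X)$. If $\gamma<d/2$, then $I(R)$ is infinite, and we put $L(X)=-I(X)$. Let $L_n$ be the infimum of $L$ over $n$-point subsets of $R$. As in Sacks and Ylvisaker (1966) and Stein (1990), a sequence of $n$-point designs $T_n$ is *asymptotically optimal* if $L(T_n)/L_n\to1$.

When $\gamma>d/2$, $L(T)$ is also the expected divergence between the two conditional distributions of the field given the data. It therefore bounds the effect of using the wrong model on linear and nonlinear predictions [Stein (1990), Section 3].

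Stein showed that equal spacing is asymptotically optimal in his example. His calculation uses the tridiagonal inverse covariance matrix of a Markov process, which has no counterpart in the plane. Later work on spatial designs for learning a covariance function has largely been numerical [Zhu and Stein (2005) and Zimmerman (2006)] or has compared particular designs on growing regions [Bachoc (2014)]. Yousefi, Pronzato, Hainy, Müller and Wynn (2022) consider the symmetrized divergence and develop a theory of design measures for simpler substitute criteria. On a fixed region, Castruccio (2026) bounds the order of the Fisher information for parameters corresponding to $\gamma\le d/2$ and evaluates it on grids and periodic designs. In the case $\gamma=d/2$ omitted here, he finds that all designs without large gaps are equivalent to first order. To our knowledge, neither the optimal designs nor, for $\gamma>d/2$, the order of $L_n$ has been found before when $d\ge2$.

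We show that a design loses information in two ways. It misses fine detail in the interior, at a cost of order $n^{1-2\gamma/d}$. It also fails to resolve a singularity of the likelihood ratio along the boundary, at a cost of order $n^{-1/(d-1)}$ at best. The optimal design is decided by which cost is larger. In Stein's example, two sites at the endpoints remove the second cost.

Section 2 states the results. Section 3 treats the boundary and Section 4 the interior. Section 5 shows that the two losses add and completes the proofs. Section 6 specializes to Matérn fields.

Several ideas are borrowed. Solving a problem on a cube and then allocating points among small cubes is Zador's method in quantization [Graf and Luschgy (2000)]; Stein (1995) uses locally regular designs for integration. That low frequencies contribute little to interpolation errors is a theme of Stein (1999). The form of the boundary singularity comes from the theory of Vishik, Eskin and Hörmander, as developed by Grubb (2015).

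## 2. General results

### 2.1. Main results

Put

$$\alpha=\frac{2\gamma}d-1,\qquad r=\frac1{d-1},\qquad \rho=\min(\alpha,r),\qquad \gamma_*=\frac{d^2}{2(d-1)}.$$

Then $\alpha=r$ exactly when $\gamma=\gamma_*$, and $\gamma_*>(d+1)/2$. Let $\nu(y)$ be the inward unit normal at $y\in\partial R$, let $dy$ be surface measure, and let $|R|$ be the volume of $R$. The first theorem defines the function that governs the boundary.

**THEOREM 1.** *Assume (1.1), (1.2) and $\gamma>(d+1)/2$. There is a nonnegative $w\in L^1(\partial R)$ with $\int w\,dy>0$ such that, for every positive continuous $V$ on $\partial R$, the sets $R_\delta=R\setminus\{y+t\nu(y):y\in\partial R,\ 0\le t<\delta V(y)\}$ satisfy*

$$I(R)-I(R_\delta)=\delta\int_{\partial R}wV\,dy+o(\delta)\qquad\text{as }\delta\downarrow0.$$

A series for $w$ is given in (5.1).

**THEOREM 2.** *Assume (1.1) and (1.2). There are finite constants $\beta=\beta(d,s)>0$ and, for $\gamma\le\gamma_*$, $A=A(d,s,\gamma)$ with $A\alpha>0$, such that the following hold. Here $\mu_n$ is the empirical distribution of the sites in any asymptotically optimal sequence, and convergence of measures is weak.*

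(i) *If $\gamma<\gamma_*$, then $n^\alpha L_n\to c^2A|R|^{1+\alpha}$ and $\mu_n$ converges to the uniform distribution on $R$.*

(ii) *If $\gamma>\gamma_*$, then*

$$n^rL_n\to\beta\Big(\int_{\partial R}w^{1-1/d}\,dy\Big)^{1+r},$$

*and $\mu_n$ converges to the distribution on $\partial R$ with density proportional to $w^{1-1/d}$.*

(iii) *If $\gamma=\gamma_*$, put $M=(c^2A)^{1-1/d}|R|+\int_{\partial R}(\beta w)^{1-1/d}dy$. Then $n^rL_n\to M^{1+r}$ and*

$$\mu_n\to M^{-1}\big\{(c^2A)^{1-1/d}\,dx|_R+(\beta w)^{1-1/d}\,dy|_{\partial R}\big\}.$$

The constants $\beta$ and $A$ are defined by the variational problems in Lemmas 4 and 7. We do not evaluate them in closed form. The last theorem concerns grids and other evenly separated designs.

**THEOREM 3.** *Assume (1.1), (1.2) and $\gamma>(d+1)/2$. If the points of $T_n$ are at least $c_1n^{-1/d}$ apart for some $c_1>0$, then $\liminf n^{1/d}L(T_n)>0$. In particular, $L(T_n)/L_n\to\infty$.*

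### 2.2. General approach

Write $\|\cdot\|_t$ for the norm of the Sobolev space $H^t=H^t(\mathbb R^d)$, so that $\|u\|_t^2=(2\pi)^{-d}\int\langle\lambda\rangle^{2t}|\hat u|^2$. Write $(\phi,u)$ for the action of a distribution on a function. Let $|u|_{s,\Omega}$ be the Sobolev–Slobodeckij seminorm on $\Omega$, normalized so that on the whole space $|u|_s^2=(2\pi)^{-d}\int|\lambda|^{2s}|\hat u|^2$. Its square is superadditive over disjoint sets.

Let $\mathcal H$ be $H^{-s}$ with the equivalent norm $\|\phi\|^2=(2\pi)^{-d}\int|\hat\phi|^2f_1$. Then $\delta_x\mapsto z(x)$ is an isometry under $\mathbb P_1$. For closed $X$, let $\mathcal H_X$ be the closed span of $\{\delta_x:x\in X\}$ and $P_X$ the orthogonal projection onto it. For $X\subset R$, put $Q_X=P_R-P_X$. Subscripts are dropped when no confusion can result.

Three facts about a bounded Lipschitz domain $\Omega$ will be used. First, the elements of $H^{-t}$ supported in $\bar\Omega$ form the dual of $H^t(\Omega)$ [McLean (2000), Theorems 3.29 and 3.30]. In particular, $\mathcal H_{\bar\Omega}$ consists of all elements of $\mathcal H$ supported in $\bar\Omega$. The same is true of a half-space.

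Second, call $X\subset\bar\Omega$ *$h$-dense* if every point of $\Omega$ is within $h$ of $X$. If $h$ is small and $u$ vanishes on such a set, then

$$\|u\|_{L^2(\Omega)}\le Ch^s|u|_{s,\Omega} \tag{2.1}$$

[Arcangéli, López de Silanes and Torrens (2007), Theorem 4.1]. Interpolation and duality then give, for $\phi$ supported in $\bar\Omega$,

$$\operatorname{dist}(\phi,\mathcal H_X)\le Ch^\theta\|\phi\|_{\theta-s},\qquad 0\le\theta\le s. \tag{2.2}$$

If $X_n$ *becomes dense*, meaning that it is $h_n$-dense with $h_n\to0$, then $P_{X_n}\to P_{\bar\Omega}$ strongly. Unit vectors of $\mathcal H_{\bar\Omega}$ orthogonal to $\mathcal H_{X_n}$ therefore tend weakly to $0$.

Third, for $\zeta\in C_c^\infty(\Omega)$ with $0\le\zeta\le1$ and any $\varepsilon>0$,

$$\|\zeta u\|_s\le(1+\varepsilon)|u|_{s,\Omega}+C_{\varepsilon,\zeta}\|u\|_{L^2(\Omega)}. \tag{2.3}$$

Indeed, the product rule gives $|\zeta u|_s\le|u|_{s,\Omega}+C\|u\|_{H^{\lceil s\rceil-1}(\Omega)}$, and Ehrling's inequality disposes of the lower-order terms.

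For a bounded real even function $q$, let $q(D)$ be the Fourier multiplier with symbol $q$, and let $[q]=P_Rq(D)P_R$, acting on $\mathcal H_R$. Put $B=[m]$. Then $1+B$ is the covariance operator of $\mathbb P_0$ relative to $\mathbb P_1$. It is bounded and has a bounded inverse, and

$$I(X)=\operatorname{tr}\Psi(P_XBP_X),\qquad \Psi(x)=\tfrac12\{x-\log(1+x)\}.$$

For $\theta\ge0$, let $\mathcal H^\theta$ consist of those $\phi\in\mathcal H_R$ for which $K_1*\phi\in H^{s+\theta}(R)$, with the norm of $K_1*\phi$ in that space. Thus $\mathcal H^0=\mathcal H_R$, with an equivalent norm. Hilbert–Schmidt norms satisfy

$$\|[q]\|^2_{\mathrm{HS}(\mathcal H_R,\mathcal H^\theta)}\le C\int q(\lambda)^2\langle\lambda\rangle^{2\theta}\,d\lambda. \tag{2.4}$$

To see this, take $\zeta\in C_c^\infty$ equal to $1$ on $R$. On $R$ we have $K_1*[q]\phi=\zeta\cdot(K_1*q(D)\phi)$. In Fourier variables, the right side is an integral operator with kernel proportional to $\langle\xi\rangle^{s+\theta}\hat\zeta(\xi-\lambda)q(\lambda)f_1(\lambda)^{1/2}$, and integrating its square gives (2.4). In particular, $B$ is compact, and it is Hilbert–Schmidt if $\gamma>d/2$.

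**LEMMA 1.** *Let $\gamma>d/2$ and $G=B(1+B)^{-1/2}$. As $X$ becomes dense in $R$, $L(X)\asymp\|QB\|_{\rm HS}^2\to0$ and*

$$L(X)=\tfrac12\|QG\|_{\rm HS}^2-\tfrac14\|QBQ\|_{\rm HS}^2+O(\|QB\|_{\rm HS}^3).$$

PROOF. Since $Q\to0$ strongly, $\varepsilon=\|QB\|_{\rm HS}\to0$. Let $N=QBP(1+PBP)^{-1}PBQ$. The formula for the determinant of a partitioned matrix gives

$$L(X)=\tfrac12\operatorname{tr}N+\operatorname{tr}\Psi(QBQ-N),$$

first for $B$ of finite rank and then by continuity. Here $\operatorname{tr}N\asymp\|PBQ\|_{\rm HS}^2$, and the last term is $\frac14\|QBQ\|_{\rm HS}^2+O(\varepsilon^3)$. Hence $L(X)\asymp\varepsilon^2$. Finally, $\|B-PBP\|_{\rm op}\le2\varepsilon$, so

$$\operatorname{tr}N+\|QBQ\|^2_{\rm HS}=\operatorname{tr}QB(1+PBP)^{-1}BQ=\|QG\|_{\rm HS}^2+O(\varepsilon^3).\qquad\square$$

## 3. Sites near the boundary

### 3.1. The boundary singularity

Let $\sigma(t)=t_+^{-s}/\Gamma(1-s)$, defined as a distribution by analytic continuation. It is homogeneous of degree $-s$ and equals $\delta^{(s-1)}$ when $s$ is an integer. Fix $\eta\in C_c^\infty(-\frac12,\frac12)$ equal to $1$ on $[-\frac14,\frac14]$, and put $\sigma_a(t)=\eta(t/a)\sigma(t)$.

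Write $U_0=(0,1)^{d-1}$, $U=U_0\times(-1,1)$ and $U_+=[0,1]^d$. An *$\varepsilon$-box of size $a$* is a smooth map

$$\Theta(y,t)=\Theta(y,0)+at\,\nu(\Theta(y,0)),\qquad (y,t)\in\bar U,$$

such that $\Theta(\cdot,0)$ parametrizes a closed *patch* of $\partial R$ and $a^{-1}D\Theta$ stays within $\varepsilon$ of one orthogonal matrix. Fix $a_0$, smaller than the radius of a tubular neighborhood of $\partial R$, such that the patches of finitely many $\frac14$-boxes of size $a_0$ cover $\partial R$. For $g\in L^2(\partial R)$ and $a\le a_0$, define $J_ag\in\mathcal H_R$ by

$$(J_ag,u)=\int_{\partial R}g(y)\,\big(\sigma_a,\ t\mapsto u(y+t\nu(y))\big)\,dy,$$

and put $J=J_{a_0}$. When $\gamma>d/2$, fix $\theta_0$ with $1<\theta_0<\min(s,\kappa,\frac32)$.

**LEMMA 2.** *Let $\gamma>d/2$ and $\frac12<\theta\le\theta_0$. For each $\phi\in\mathcal H^\theta$ there is a unique $\tau\phi\in L^2(\partial R)$ such that $\phi-J\tau\phi\in H^{\theta-s}$. The maps $\tau:\mathcal H^\theta\to L^2(\partial R)$ and $1-J\tau:\mathcal H^\theta\to H^{\theta-s}$ are bounded.*

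PROOF. By (1.2), $\langle D\rangle^{-2s}\phi\in H^{s+\theta}(R)$. The operator $\langle D\rangle^{-2s}$ is classical and elliptic, and its type and factorization index both equal $-s$. Let $\Xi$ be the multiplier with symbol $(\langle\xi'\rangle+i\xi_d)^{-s}$, where $\xi=(\xi',\xi_d)$. Theorem 2 of Grubb (2015) gives the following. In the interior, $\phi$ is locally in $H^{\theta-s}$. Near the boundary, after a cutoff and passage to coordinates $(y,t)$, $\Xi\phi$ is the extension by zero of a function in $H^\theta(\{t>0\})$.

Let $g\in H^{\theta-1/2}(\mathbb R^{d-1})$ be the trace of that function. Since $\theta<\frac32$, subtracting $1_{\{t>0\}}e^{-t\langle D'\rangle}g$ leaves an element of $H^\theta$. So, modulo $H^{\theta-s}$, the Fourier transform of $\phi$ is $\hat g(\xi')(\langle\xi'\rangle+i\xi_d)^{s-1}$. Now

$$|(\langle\xi'\rangle+i\xi_d)^{s-1}-(1+i\xi_d)^{s-1}|\le C\langle\xi'\rangle\langle\xi\rangle^{s-2},\qquad \langle\xi'\rangle^2\!\int\langle\xi\rangle^{2\theta-4}d\xi_d=C\langle\xi'\rangle^{2\theta-1}.$$

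Also, $(1+i\xi_d)^{s-1}$ is the transform of $e^{-t}\sigma$, which differs from $\sigma_1$ by an element of $H^{\theta-s}(\mathbb R)$. As $\theta\le s$, it follows that $\phi-g\otimes\sigma_1\in H^{\theta-s}$. Summing over a partition of unity proves existence.

Since $|\hat\sigma_1(\xi_d)|\sim|\xi_d|^{s-1}$ and $\theta>\frac12$, $Jg\in H^{\theta-s}$ forces $g=0$. This proves uniqueness. Boundedness follows from the closed graph theorem. □

### 3.2. A flat boundary

For $g\in L^2(U_0)$ and closed $X\subset U_+$, put

$$\Delta(g,X)=\inf_{\phi\in\mathcal H_X}\|g\otimes\sigma_1-\phi\|_{-s}^2=\sup\{(g\otimes\sigma_1,u)^2:\ u|_X=0,\ \|u\|_s\le1\}.$$

Let $\Delta_N(g)$ be the infimum over sets of at most $N$ points. Norms of $g$ are $L^2$ norms.

We will use the following *scaling rule*. Suppose $|(g\otimes\sigma_1,u)|\le C_0\|g\|\,|u|_{s,U}$ for all $g$ and all $u$ vanishing on $Y$. Place $k^{d-1}$ copies of $Y/k$ side by side along $U_0$. If $u$ vanishes on all of them, then

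$$|(g\otimes\sigma_{1/k},u)|\le C_0k^{-1/2}\|g\|\,|u|_{s,U}. \tag{3.1}$$

On each small box this is a change of variables, and the boxes are combined by the Cauchy–Schwarz inequality and superadditivity. The rule also holds with $g=1$ in both hypothesis and conclusion.

**LEMMA 3.** *There are $C,\varsigma>0$ and, for large $N$, sets $Z_N\subset U_+\cap\{t\ge N^{-r}/C\}$ of at most $N$ points, such that every $u\in H^s(U)$ vanishing on $Z_N$ satisfies*

$$|(g\otimes\sigma_1,u)|\le CN^{-r/2}\|g\|\,|u|_{s,U}, \tag{3.2}$$

$$|(g\otimes(\sigma_1-\sigma_a),u)|\le CN^{-r/2}(aN^r)^{-\varsigma}\|g\|\,|u|_{s,U}\quad\text{for } CN^{-r}\le a\le1. \tag{3.3}$$

*For each fixed $a>0$, only $o(N)$ points of $Z_N$ have $t\ge a$.*

PROOF. Since $2s>d\ge2$, we can choose $\vartheta$ with $1/d<\vartheta<1-1/(2s)$. Put $\varsigma=s(1-\vartheta)-\frac12>0$. Fix a finite $Z\subset(0,1)^d$ on which no nonzero polynomial of degree less than $s$ vanishes identically. By compactness, $\|u\|_{H^s(\Omega)}\le C|u|_{s,\Omega}$ whenever $u|_Z=0$, both for $\Omega=U$ and for $\Omega=(0,1)^d$.

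Let $\epsilon$ be a power of $\frac12$. Divide the layer $0\le t\le\epsilon$ of $U_+$ into cubes of side $\epsilon$. For $j\ge0$, divide the layer $2^j\epsilon\le t\le2^{j+1}\epsilon$ into cubes of side $2^{\lfloor\vartheta j\rfloor}\epsilon$. Put a scaled copy of $Z$ in every cube. Layer $j$ receives $O(\epsilon^{1-d}2^{j(1-\vartheta d)})$ points. These bounds are summable, so the assertions about the number and position of the points hold with $\epsilon\asymp N^{-r}$.

By (3.1) with $Y=Z$, $|(g\otimes\sigma_\epsilon,u)|\le C\epsilon^{1/2}\|g\|\,|u|_{s,U}$. The function $\sigma_1-\sigma_a$ vanishes for $t<a/4$ and is $O(t^{-s})$. Its contribution from layer $j$ is thus at most

$$C(2^j\epsilon)^{1/2-s}\|g\|\,(2^{\vartheta j}\epsilon)^s|u|_{s,U}=C\epsilon^{1/2}2^{-\varsigma j}\|g\|\,|u|_{s,U}.$$

For $a=\epsilon$, the bottom layer obeys the bound for $j=0$. Summing over the layers that meet $\{t\ge a/4\}$ gives (3.2) and (3.3). □

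**LEMMA 4.** (a) *For each nonzero $g\in L^2(U_0)$ there is a $c_0>0$ with the following property for all large $k$. If $X$ meets at most $c_0k^{d-1}$ of the boxes $k^{-1}(U+(j,0))$, $j\in\{0,\dots,k-1\}^{d-1}$, then some nonzero $u\in C_c^\infty(U)$ vanishes on $X$ and has $(g\otimes\sigma_1,u)^2\ge c_0k^{-1}\|u\|_s^2$.*

(b) *The limit $\beta=\lim N^r\Delta_N(1)$ exists, and $0<\beta<\infty$.*

PROOF. (a) Take $\psi\in C_c^\infty(U_0)$ with $\int\psi=1$ and $v\in C_c^\infty(-\frac14,\frac14)$ with $(\sigma,v)=1$. Put $g_j=k^{d-1}\int g(y)\psi(ky-j)\,dy$ and $u=\sum'g_j\psi(ky-j)v(kt)$, where the sum is over the boxes that miss $X$. Then

$$(g\otimes\sigma_1,u)=k^{s-d}{\sum}'g_j^2,\qquad \|u\|_s^2\le Ck^{2s-d}{\sum}'g_j^2,$$

the second by interpolation between integer orders. The step function with values $g_j$ converges to $g$ in $L^2$. Hence $k^{1-d}\sum'g_j^2\ge\|g\|^2/2$ if $c_0$ is small and $k$ is large, and (a) follows.

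(b) Let $\beta$ be the lower limit. It is positive by (a) and finite by (3.2). Along a subsequence, choose sets $X_N$ of at most $N$ points with $N^r\Delta(1,X_N)\to\beta$. After adding $o(N)$ points and relabeling, we may suppose that they contain $Z$ and become dense in $U_+$. Let $e_N$ be the error of the best approximation defining $\Delta(1,X_N)$. Then $e_N/\|e_N\|_{-s}\to0$ weakly.

We first pass from $\|u\|_s$ to the local seminorm. Take $\psi\in C_c^\infty(U_0)$ with $0\le\psi\le1$. Take $\zeta\in C_c^\infty(U)$ with $0\le\zeta\le1$ and $\zeta(y,t)=\psi(y)$ for $|t|\le\frac12$. Suppose $u_N$ vanishes on $X_N$ and $|u_N|_{s,U}\le1$. The $u_N$ are bounded in $H^s(U)$, so along a subsequence they converge weakly, and in $L^2(U)$, to some $u$. Weak convergence implies $\limsup|u_N-u|_{s,U}\le1$, so $\limsup\|\zeta(u_N-u)\|_s\le1$ by (2.3). Since $(e_N,\zeta u)=o(\|e_N\|_{-s})$,

$$|(\psi\otimes\sigma_1,u_N)|=|(e_N,\zeta u_N)|\le(1+o(1))\|e_N\|_{-s}.$$

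Now adjoin $Z_{N'}$, with $N'$ a small multiple of $N$. Choose $\psi$ close to $1$ in $L^2$ and apply (3.2) to $1-\psi$. We find that for every $\varepsilon>0$ there are arbitrarily large $N$ and sets $Y\subset U_+$ of at most $N$ points with

$$(1\otimes\sigma_1,u)^2\le(\beta+\varepsilon)N^{-r}|u|_{s,U}^2\quad\text{whenever }u|_Y=0. \tag{3.4}$$

Fix such $N$ and $Y$, and let $n=Nk^{d-1}$. Take $k^{d-1}$ copies of $Y/k$ together with $Z_{\lfloor\varepsilon n\rfloor}$. By (3.1), (3.3) and (3.4), a function vanishing on this set has

$$|(1\otimes\sigma_1,u)|\le n^{-r/2}\big\{(\beta+\varepsilon)^{1/2}+C\varepsilon^{-r/2}(\varepsilon N)^{-r\varsigma}\big\}\|u\|_s.$$

Let $k\to\infty$. Consecutive values of $n$ have ratio tending to $1$, and $\Delta_n(1)$ is monotone in $n$. Letting $N\to\infty$ and then $\varepsilon\to0$ gives $\limsup n^r\Delta_n(1)\le\beta$. □

By (3.2), $\Delta_{N+N'}(g)^{1/2}\le\Delta_N(g')^{1/2}+CN'^{-r/2}\|g-g'\|$. Consequently,

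$$\limsup_{N\to\infty}|N^r\Delta_N(\psi)-\beta|\to0\quad\text{as }\|1-\psi\|\to0. \tag{3.5}$$

### 3.3. A curved boundary

Let $g_1,g_2,\ldots\in L^2(\partial R)$ be such that $w=\sum g_k^2$ is integrable, and put

$$\mathcal B(X)=\sum_k\|Q_XJg_k\|^2.$$

For each small $\varepsilon$, fix finitely many $\varepsilon$-boxes $\Theta_i$ of sizes $a_i\le\varepsilon$, whose patches are disjoint and cover $\partial R$ up to area $\varepsilon$. Vitali's covering theorem provides them. Also fix $\psi\in C_c^\infty(U_0)$ with $0\le\psi\le1$ and $\|1-\psi\|\le\varepsilon$. Let $c_{ki}$ be the mean of $g_k$ on the $i$th patch, and put $w_i=\sum_kc_{ki}^2$. The step function with values $w_i$ tends to $w$ in $L^1$ as $\varepsilon\to0$.

From now on, $\omega$ denotes a function that tends to $0$ with its argument. It may depend on a constant $\ell$ and on the fixed data, but not on the sequence of sets, and it may change from line to line.

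**LEMMA 5.** *Suppose $X_n$ is $h_n$-dense in $R$, $h_n\to0$, $\|Q_{X_n}J\|_{\rm op}^2\le\ell\delta_n$ and $h_n^{2s}=o(\delta_n)$. Then*

$$\limsup_{n\to\infty}\ \delta_n^{-1}\Big|\mathcal B(X_n)-\sum_iw_ia_i^d\,\Delta(\psi,\Theta_i^{-1}X_n)\Big|\le\omega(\varepsilon).$$

PROOF. Let $\psi_i\,dy$ be $a_i^{d-1}$ times the image of the measure $\psi\,dy$ under $\Theta_i(\cdot,0)$. With a star denoting the image of a distribution,

$$J_{a_i}\psi_i=a_i^{d-s}\,\Theta_{i*}(\psi\otimes\sigma_1).$$

We claim that for large $n$, uniformly in the coefficients $c_i$,

$$\Big\|Q_{X_n}\sum_ic_iJ_{a_i}\psi_i\Big\|^2=(1+O(\varepsilon))\sum_ic_i^2a_i^d\,\Delta(\psi,\Theta_i^{-1}X_n), \tag{3.6}$$

where the implied constant depends only on $d$ and $s$.

Every approximation error $e$ occurring in (3.6) is supported in a fixed compact set and tends weakly to $0$ after normalization. By Rellich's theorem, $\|e\|_{-s-1/2}=o(\|e\|_{-s})$, and then $\|e\|\sim\|e\|_{-s}$ by (1.1). Gårding's inequality therefore lets us compare quadratic forms of order $-2s$ in $e$ by comparing their principal symbols. See Hörmander (1985), Section 18.1, for this inequality and for changes of variables.

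Let $e$ be the error on the left of (3.6). Choose $\zeta_i\in C_c^\infty(\Theta_i(U))$ with $0\le\zeta_i\le1$, equal to $1$ near the support of $J_{a_i}\psi_i$. Then $a_i^{s-d}(\Theta_i^{-1})_*(\zeta_ie)$ differs from $c_i\psi\otimes\sigma_1$ by an element of $\mathcal H_{\Theta_i^{-1}X_n}$. So the sum on the right is at most $\sum_ia_i^{2s-d}\|(\Theta_i^{-1})_*(\zeta_ie)\|_{-s}^2$. This form has principal symbol at most $(1+C\varepsilon)|\xi|^{-2s}$, which proves one inequality.

Conversely, let $e_i$ be the errors on the right. Then $\sum c_ia_i^{d-s}\Theta_{i*}e_i$ is an admissible error on the left. Its terms have supports in fixed disjoint compact sets, so the cross terms are of lower order. The same comparison of symbols completes the proof of (3.6).

The difference $J\psi_i-J_{a_i}\psi_i$ is a bounded function supported in $R$. By (2.2), its distance from $\mathcal H_{X_n}$ is $O(h_n^s)=o(\delta_n^{1/2})$. Finally, $\sum_k\|g_k-\sum_ic_{ki}\psi_i\|^2\to0$ as $\varepsilon\to0$. So replacing $g_k$ by $\sum_ic_{ki}\psi_i$ changes $\mathcal B(X_n)$ by at most $\delta_n\omega(\varepsilon)$. Summing (3.6) over $k$ proves the lemma. □

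For the rest of the paper, $h=n^{-1/d}$. Call a sequence of sets $X_n\subset R$ with $O(n)$ points *$\ell$-regular* if, for large $n$, $X_n$ is $\ell h$-dense and $\|Q_{X_n}J\|^2_{\rm op}\le\ell n^{-r}$.

Map $Z_N$ into each of the boxes of size $a_0$ that cover $\partial R$, with $N$ a small multiple of $n$. By Lemma 3, the resulting sets $W_n'$ have $\|QJ\|_{\rm op}^2=O(n^{-r})$, and they have $o(n)$ points in each compact subset of the interior of $R$. Adding a coarse grid gives, for any $\varepsilon>0$, a regular sequence $W_n$ with at most $\varepsilon n$ points. Adding $O(n)$ further points preserves $\ell$-regularity.

**PROPOSITION 1.** (a) *Suppose $X_n$ is regular and $n^{-1}\sum_{x\in X_n}\delta_x\to\mu$ along a subsequence. Let $p$ be the density of the part of $\mu$ that is absolutely continuous with respect to $dy$. Then, along that subsequence and with $0\cdot\infty=0$,*

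$$\liminf n^r\mathcal B(X_n)\ge\beta\int_{\partial R}wp^{-r}\,dy.$$

(b) *Let $W_n$ be regular, let $p\in L^1(\partial R)$ be bounded below by a positive constant, and let $\varepsilon'>0$. There are sets $X_n'\subset R$ of at most $n\int p\,dy$ points such that $\limsup n^r\mathcal B(X_n'\cup W_n)\le\beta\int wp^{-r}dy+\varepsilon'$.*

PROOF. Since $2s/d>1\ge r$, Lemma 5 applies with $\delta_n=n^{-r}$.

For (a), put $p_i=a_i^{1-d}\mu(\Theta_i\bar U)$. The $i$th box contains at most $n(a_i^{d-1}p_i+o(1))$ sites. By (3.5) and $(d-1)r=1$,

$$\liminf n^r\mathcal B(X_n)\ge(\beta-\omega(\varepsilon))\sum_ia_i^{d-1}w_ip_i^{-r}-\omega(\varepsilon).$$

The step function with values $p_i$ tends to $p$ in measure, by the differentiation theorem for measures [Mattila (1995), Chapter 2]. Fatou's lemma gives (a).

For (b), let $N_i$ be the integer part of $n$ times the integral of $p$ over the $i$th patch. Put in the $i$th box the image of an $N_i$-point set that asymptotically attains $\Delta_{N_i}(\psi)$. Lemma 5 and (3.5) give the bound once $\varepsilon$ is small enough. □

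## 4. Sites in the interior

A *cutoff* is an even $\chi\in C_c^\infty(\mathbb R^d\setminus\{0\})$ with $0\le\chi\le1$. For $0<\delta<1$, it is a *$\delta$-cutoff* if it equals $1$ on $\delta\le|\xi|\le1/\delta$. Define

$$B_\chi=\big[\chi(h\lambda)^2|\lambda|^{-\gamma-2s}/f_1(\lambda)\big],\qquad \mathcal A_\chi(X)=\tfrac14\big\{1_{\{\alpha>0\}}\|B_\chi\|_{\rm HS}^2-\|P_XB_\chi P_X\|_{\rm HS}^2\big\}.$$

Thus $cB_\chi$ is essentially the part of $B$ at frequencies of order $1/h$. The operator $B_\chi$ is nonnegative and increases with $\chi$. For fixed $\chi$,

$$\|B_\chi\|_{\rm HS}^2=O(n^{-\alpha}),\qquad\|B_\chi\|_{\rm op}^2=O(n^{-\alpha-1}). \tag{4.1}$$

Like $L$ and $\mathcal B$, the functional $\mathcal A_\chi$ cannot increase when points are added. We now show that it is asymptotically local.

Define a Schwartz function $v$ by $\hat v=\chi|\xi|^{-s-\gamma/2}$, and put $v_x=v(\cdot-x)$. Let

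$$\|u\|_{(h)}^2=(2\pi)^{-d}\int(h^2+|\xi|^2)^s|\hat u|^2\,d\xi .$$

For closed $Y$, let $S_Y^hv_x$ be the function in $H^s$ of least such norm that agrees with $v_x$ on $Y$. Put

$$\Phi_h(Y,x)=\int\langle S_Y^hv_x,v_{x'}\rangle_{(h)}^2\,dx'=(2\pi)^{-d}\int(h^2+|\xi|^2)^{2s}\,\hat v^2\,|\widehat{S_Y^hv_x}|^2\,d\xi. \tag{4.2}$$

If $Y$ is $\ell$-dense in $\mathbb R^d$, then (2.1) on large cubes gives $\|u\|_{L^2}\le C|u|_s$ for $u$ vanishing on $Y$. So these definitions also make sense with $0$ in place of $h$.

Call a nonempty closed set *periodic* if it is invariant under $t\mathbb Z^d$ for some $t>0$. For such $Y$, let $\bar\Phi(Y)$ be the mean of the periodic function $\Phi_0(Y,\cdot)$, and put

$$F_\chi(Y)=\tfrac14\{1_{\{\alpha>0\}}\bar\Phi(\mathbb R^d)-\bar\Phi(Y)\}.$$

Apart from $\chi$ and $Y$, this depends only on $d$, $s$ and $\gamma$. Note that $\bar\Phi(\mathbb R^d)=(2\pi)^{-d}\int\chi^4|\xi|^{-2\gamma}d\xi$.

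**LEMMA 6.** *Let $\Omega_1,\dots,\Omega_k$ be disjoint open cubes in $R$. Suppose the closed set $X_n\subset R$ agrees on $\Omega_j$ with $hY_{nj}$, where $Y_{nj}$ is periodic and $\ell$-dense. Suppose that either $Y_{nj}$ does not depend on $n$ or $\Omega_j/h$ is one of its period cells. Then*

$$\limsup_{n\to\infty}\Big|n^\alpha\|P_{X_n}B_\chi P_{X_n}\|_{\rm HS}^2-\sum_j|\Omega_j|\,\bar\Phi(Y_{nj})\Big|\le C_\chi\Big|R\setminus\bigcup_j\Omega_j\Big|.$$

*The same bound holds for $n^\alpha\mathcal A_\chi(X_n)-\sum_j|\Omega_j|F_\chi(Y_{nj})$. Both bounds persist if $o(n)$ points are added to $X_n$.*

PROOF. The second bound follows from the first, applied to $X_n$ and to $R$. Restricting a bilinear form to a subspace of codimension $k'$ lowers its squared Hilbert–Schmidt norm by at most $2k'$ times its squared operator norm. With (4.1), this proves the last assertion.

The same remark allows us to take $f_1=\langle\lambda\rangle^{-2s}$. Indeed, the bilinear form of $B_\chi$ does not involve $f_1$. On $\mathcal H_R$, the forms $\|\cdot\|^2$ and $\|\cdot\|^2_{-s}$ differ by a compact form. So they agree within a factor $1\pm\varepsilon$ on a subspace of fixed finite codimension.

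After space is dilated by $1/h$ and a common factor is removed, the norm becomes the dual of $\|\cdot\|_{(h)}$, and the form of $B_\chi$ becomes $h^\gamma\int(\phi,v_x)(\phi',v_x)\,dx$. Summing its squares over an orthonormal basis of $\mathcal H_{X_n/h}$ gives

$$n^\alpha\|P_{X_n}B_\chi P_{X_n}\|_{\rm HS}^2=\int_{\mathbb R^d}\Phi_h(X_n/h,x/h)\,dx.$$

Cutting $v_x$ off near $x$ gives an interpolant on $Y$, and this shows that $\Phi_h(Y,x)\le C_\chi\{1+\operatorname{dist}(x,Y)\}^{-d-1}$. By dominated convergence, it remains to prove that for each $x\in\Omega_j$,

$$\Phi_h(X_n/h,x/h)-\Phi_0(Y_{nj},x/h)\to0. \tag{4.3}$$

Translate $x$ to $0$. Put $\mathcal J_h(u)=2\langle v,u\rangle_{(h)}-\|u\|^2_{(h)}$. Then $u_h=v-S^h_{X_n/h}v$ maximizes $\mathcal J_h$ over functions vanishing on $X_n/h$, and $u_0=v-S^0_{Y_{nj}}v$ maximizes $\mathcal J_0$ over functions vanishing on $Y_{nj}$. Both are bounded in their own norms.

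Fix a large $t$. For large $n$, the two sets coincide on the ball of radius $t$. Let $\zeta_t=\zeta(\cdot/t)$, where $\zeta$ is as in (2.3) for the unit ball and equals $1$ near $0$. Rescaling (2.1) and (2.3) gives, for $u=u_h$ or $u=u_0$,

$$\|u\|_{L^2(|x|<t)}\le C|u|_s,\qquad|\zeta_tu|_s\le(1+\omega(1/t))|u|_s.$$

By the Poincaré inequality modulo polynomials, the $L^2$ norm of $u$ on the ball of any radius $t'\ge1$ is at most $Ct'^{\,2s+d}|u|_s$. Moreover, $\langle v,u\rangle_{(h)}$ is the integral of $u$ against a function that converges in the Schwartz space as $h\to0$. Since $|u|_s\le\|u\|_{(h)}$, these facts give, for $h',h''\in\{0,h\}$,

$$\mathcal J_{h'}(\zeta_tu_{h''})\ge\mathcal J_{h''}(u_{h''})-\omega(1/t)-o(1).$$

The functions $\zeta_tu_h$ and $\zeta_tu_0$ are admissible in both problems. Hence the two maxima differ by at most $\omega(1/t)+o(1)$, and $\zeta_tu_h$ nearly attains both. The amount by which an admissible function falls short of the maximum is its squared distance from the maximizer. Letting $n\to\infty$ and then $t\to\infty$ gives $|u_h-u_0|_s\to0$, and (4.3) follows from (4.2). □

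## 5. Proofs of the theorems

### 5.1. The boundary weight

Suppose $\gamma>(d+1)/2$, and choose $\theta$ with $\frac12<\theta<\min(\theta_0,\gamma-d/2)$. By (2.4), $B$ is Hilbert–Schmidt into $\mathcal H^\theta$, so $\tau B$ and $\tau G$ are Hilbert–Schmidt. Let $\phi_k$ be orthonormal eigenvectors belonging to the nonzero eigenvalues $\lambda_k$ of $B$. In Section 3.3, take $g_k=2^{-1/2}\tau G\phi_k$. Then

$$w=\frac12\sum_k\frac{\lambda_k^2}{1+\lambda_k}(\tau\phi_k)^2,\qquad\mathcal B(X)=\tfrac12\|Q_XJ\tau G\|^2_{\rm HS}. \tag{5.1}$$

By Lemma 2 and (2.2), if $X$ is $h'$-dense in $R$ with $h'$ small,

$$\|QB-QJ\tau B\|_{\rm HS}\le Ch'^{\,\theta}. \tag{5.2}$$

PROOF OF THEOREM 1. We first show that $\int w>0$. Let $\phi=\zeta(x)\cos(\xi\cdot x)$, with $\zeta\ne0$ smooth and supported in $R$. By (1.1), $\langle B\phi,\phi\rangle\ne0$ for large $|\xi|$. So $B$ has an eigenvalue $\lambda_1\neq0$. Its eigenspace is finite-dimensional, and consists of those $\phi\in\mathcal H_R$ with

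$$K_0*\phi=(1+\lambda_1)K_1*\phi\quad\text{on }R.$$

Such a $\phi$ equals $B\phi/\lambda_1$, so it lies in $\mathcal H^\gamma\subset\mathcal H^1$. If $w=0$, then $\tau\phi=0$, and Lemma 2 gives $\phi\in H^{1-s}$. Then $\partial_1\phi$ belongs to $\mathcal H_R$ and satisfies the same equation. The eigenspace is thus invariant under $\partial_1$, so it is annihilated by a nonzero polynomial in $\partial_1$. Taking Fourier transforms shows that it is $\{0\}$, a contradiction.

The set $R_\delta$ is $O(\delta)$-dense. It contains the images of $Z_N$ in the covering boxes for some $N\asymp\delta^{1-d}$, so $\|QJ\|_{\rm op}^2=O(\delta)$. Since $\|\tau BQ\|_{\rm HS}\to0$, (5.2) and Lemma 1 give $L(R_\delta)=\mathcal B(R_\delta)+o(\delta)$. We claim that for nonzero $\psi\in C_c^\infty(U_0)$,

$$\Delta(\psi,U_+\cap\{t\ge\delta\})\sim\delta\|\psi\|^2. \tag{5.3}$$

The multiplier $\Xi$ is an isometry of $H^{-s}$ onto $L^2$, and both it and its inverse preserve support in $\{t\ge\delta\}$. By the calculation in Lemma 2, $\Xi(\psi\otimes\sigma_1)$ is $1_{\{t>0\}}e^{-t\langle D'\rangle}\psi$ plus an element of $H^\theta$ supported in $\{t\ge0\}$. It therefore tends to $\psi$ in $L^2(\mathbb R^{d-1})$ as $t\downarrow0$. The squared distance from $\psi\otimes\sigma_1$ to $\mathcal H_{\{t\ge\delta\}}$ is the integral of its square over $0<t<\delta$, which is asymptotic to $\delta\|\psi\|^2$. This proves the lower bound in (5.3).

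For the upper bound, multiply the half-space error by $\zeta\in C_c^\infty(U)$, where $0\le\zeta\le1$ and $\zeta=1$ near the support of $\psi\otimes\sigma_1$. The product is admissible in (5.3). The normalized error tends weakly to $0$, and the commutator $[\langle D\rangle^{-s},\zeta]$ is compact from $H^{-s}$ to $L^2$. So multiplication by $\zeta$ increases the norm by a factor of at most $1+o(1)$.

In the $i$th box, $R_\delta$ is the set $\{t\ge\delta V/a_i\}$. Bound $V$ by its extremes on the patch and insert (5.3) in Lemma 5. Letting $\varepsilon\to0$ gives $\mathcal B(R_\delta)/\delta\to\int wV\,dy$. □

PROOF OF THEOREM 3. Enlarge $T_n$ to a maximal $c_1h$-separated set. This does not increase $L$, and it makes $T_n$ $c_1h$-dense. Choose $k$ such that $g=\tau B\phi_k\neq0$, and a box of size $a_0$ on whose patch $g$ is nonzero. Only $O(h^{1-d})$ sites lie within $h$ of $\partial R$. So Lemma 4(a) applies in this box, with $\lceil K/h\rceil$ subdivisions and $K$ a large constant. It gives $\liminf h^{-1}\|QJg\|^2>0$. As $\theta>\frac12$, (5.2) and Lemma 1 give the first assertion. The second follows from Theorem 2, since $\rho>1/d$. □

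### 5.2. Additivity of the two losses

From here on, $\mathcal B$ is given by (5.1) if $\gamma\ge\gamma_*$ and is $0$ otherwise.

**PROPOSITION 2.** *For every $\ell$-regular sequence $X_n$ and every $\delta$-cutoff $\chi$,*

$$\limsup n^\rho\big|L(X_n)-c^2\mathcal A_\chi(X_n)-\mathcal B(X_n)\big|\le(1+\limsup\#X_n/n)\,\omega(\delta),$$

*where $\omega$ does not depend on $\chi$.*

PROOF. Write $B=B'+cB_\chi+B''$, where $B'$ has symbol $m(\lambda)\{1-\chi(h\lambda)^2\}1_{\{|h\lambda|<\delta\}}$. By (1.1), the symbol of $B''$ is bounded in modulus by $C|\lambda|^{-\gamma}1_{\{|h\lambda|>1/\delta\}}+o(h^\gamma)\chi(h\lambda)^2$.

Suppose first that $\alpha<0$. Then (2.4) and the rank of $P$ give

$$\|B'\|_{\rm HS}^2\le C\delta^{d-2\gamma}n^{-\alpha},\qquad\|PB''P\|_{\rm HS}^2\le(\#X_n/n)(C\delta^{2\gamma}+o(1))n^{-\alpha}.$$

Splitting the symbol at $|\lambda|=1/h$ shows in the same way that, for large $n$,

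$$\|PBP\|_{\rm HS}^2+\|PB_\chi P\|_{\rm HS}^2\le C(1+\#X_n/n)\,n^{-\alpha}, \tag{5.4}$$

with $C$ independent of $\chi$ and of the set $X_n$. Since $B$ is compact, only boundedly many eigenvalues of $PBP$ exceed any given positive level in modulus. Hence $I(X_n)=\frac14\|PBP\|_{\rm HS}^2+o(n^{-\alpha})$, and the result follows.

Now let $\alpha>0$. Write $\approx$ between operators whose difference $E$ satisfies $\limsup n^{\rho/2}\|E\|_{\rm HS}\le\omega(\delta)$. By (2.4), $\|B''\|^2_{\rm HS}\le(C\delta^{2\gamma-d}+o(1))n^{-\alpha}$, so $B''\approx0$. Since $2\gamma\ge d+d\rho$ and $2\theta_0>2\ge d\rho$, Lemma 2, (2.2) and (2.4) give

$$\|Q(1-J\tau)B'\|^2_{\rm HS}\le Ch^{2\theta_0}\int_{|\lambda|<\delta/h}\langle\lambda\rangle^{2\theta_0-2\gamma}d\lambda\le C\delta^{2\theta_0-d\rho}n^{-\rho}.$$

If $\gamma\ge\gamma_*$, put $\Lambda=\tau B$. Then $\|\tau B'-\Lambda\|_{\rm HS}\to0$ by (2.4). If $\gamma<\gamma_*$, put $\Lambda=0$ and choose $\theta$ with $\max(1,d\alpha)<2\theta<dr$. Then

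$$\|QJ\tau B'\|_{\rm HS}^2\le Cn^{-r}h^{d\alpha-2\theta}=o(n^{-\alpha}).$$

In either case,

$$QB\approx QJ\Lambda+cQB_\chi. \tag{5.5}$$

Applying (5.5) with one fixed cutoff bounds $\limsup n^{\rho/2}\|QB\|_{\rm HS}$ in terms of $\ell$. It then bounds $\limsup n^{\rho/2}\|QB_\chi\|_{\rm HS}$ uniformly over $\delta$-cutoffs. The relation $\approx$ may therefore be used inside the squared norms below.

The operator $(1+B)^{-1/2}-1$ is Hilbert–Schmidt, $\|B_\chi\|_{\rm op}=o(n^{-\rho/2})$ by (4.1), and $\|\Lambda Q\|_{\rm HS}\to0$. With $\Lambda'=\Lambda(1+B)^{-1/2}$, (5.5) thus yields

$$QG\approx QJ\Lambda'+cQB_\chi,\qquad QBQ\approx cQB_\chi Q.$$

The Hilbert–Schmidt inner product of $QJ\Lambda'$ and $QB_\chi$ is $o(n^{-\rho})$. If $\Lambda'$ has finite rank, it is $O(n^{-r/2}\|B_\chi\|_{\rm op})$, and the general case follows by approximating $\Lambda'$. Lemma 1 now applies, and the proof is completed by the identity

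$$\tfrac12\|QB_\chi\|_{\rm HS}^2-\tfrac14\|QB_\chi Q\|_{\rm HS}^2=\mathcal A_\chi(X_n).\qquad\square$$

For a locally finite periodic set $Y$, let $\operatorname{dens}Y$ be its number of points per unit volume.

**LEMMA 7.** *Let $\gamma\le\gamma_*$. There is a function $F$ on locally finite periodic sets such that, for $\ell$-dense $Y$ and every $\delta$-cutoff $\chi$,*

$$|F_\chi(Y)-F(Y)|\le(1+\operatorname{dens}Y)\,\omega(\delta). \tag{5.6}$$

*The constant $A=\inf\{F(Y):\operatorname{dens}Y=1\}$ is finite, and $A\alpha>0$. The infimum of $F$ over sets of density $p$ is $Ap^{-\alpha}$.*

PROOF. The sets $X_n=(hY\cap R)\cup W_n'$ are $\ell'$-regular, with $\ell'$ depending on $Y$ only through $\ell$. Exhausting the interior of $R$ by cubes in Lemma 6 gives $n^\alpha\mathcal A_\chi(X_n)\to|R|F_\chi(Y)$. Apply Proposition 2 with two $\delta$-cutoffs and subtract. This gives $|F_\chi(Y)-F_{\chi'}(Y)|\le(1+\operatorname{dens}Y)\omega(\delta)$. So the limit $F$ exists as $\delta\to0$, and it satisfies (5.6).

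A change of variables gives $F_\chi(tY)=t^{d\alpha}F_{\chi(\cdot/t)}(Y)$. Hence $F(tY)=t^{d\alpha}F(Y)$, which proves the last assertion.

Now let $\operatorname{dens}Y=1$ and $X_n=hY\cap R$. If $\alpha<0$, then $A>-\infty$ by (5.4). By Lemma 6, $\bar\Phi(Y)$ increases with $\chi$. It is positive for $\chi\ne0$, because $v(0)>0$ makes $\langle S_Y^0v_x,v_x\rangle_{(0)}$ positive for $x$ near $Y$. So $A<0$.

If $\alpha>0$, then $4\mathcal A_\chi(X_n)=\|B_\chi-PB_\chi P\|_{\rm HS}^2$. This is at least the sum of the squared eigenvalues of $B_\chi$ after the largest $\#X_n$ are removed. For any cutoff $\chi_0\le\chi$, it is therefore at least $\|B_{\chi_0}\|_{\rm HS}^2-\#X_n\|B_{\chi_0}\|_{\rm op}^2$. In the limit,

$$4F(Y)\ge(2\pi)^{-d}\int\chi_0^4|\xi|^{-2\gamma}d\xi-\sup_\xi\chi_0^4|\xi|^{-2\gamma}.$$

The right side is positive when $\chi_0=\chi_1(\cdot/K)$, with $\chi_1\ne0$ fixed and $K$ large. So $A>0$. □

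### 5.3. The allocation of sites

PROOF OF THEOREM 2. Let $\mathfrak m$ be volume on $R$ plus surface measure on $\partial R$. Define $W=c^2A$ in the interior if $\gamma\le\gamma_*$, $W=\beta w$ on $\partial R$ if $\gamma\ge\gamma_*$, and $W=0$ otherwise. For $p\ge0$, put

$$\mathcal E(p)=\int_{\{W\ne0\}}Wp^{-\rho}\,d\mathfrak m.$$

By Hölder's inequality, the minimum of $\mathcal E$ subject to $\int p\,d\mathfrak m\le1$ is

$$\mathcal E_*=\operatorname{sign}(\rho)\Big(\int|W|^{1/(1+\rho)}d\mathfrak m\Big)^{1+\rho}.$$

It is attained only by the probability density $p_*$ proportional to $|W|^{1/(1+\rho)}$. Since $1/(1+r)=1-1/d$, these are the limits stated in the theorem. When $\gamma>\gamma_*$, (4.1) gives $n^\rho\mathcal A_\chi\to0$, and the steps concerning the interior are omitted. When $\gamma<\gamma_*$, the steps concerning $\mathcal B$ are omitted.

*Lower bound.* Let $T_n$ be any $n$-point designs. Take a subsequence along which $n^\rho L(T_n)$ has a limit, possibly infinite, and the empirical distributions converge to some $\mu$. Let $p$ be the density of the part of $\mu$ that is absolutely continuous with respect to $\mathfrak m$. We claim that

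$$\lim n^\rho L(T_n)\ge\mathcal E(p). \tag{5.7}$$

Put $X_n=T_n\cup W_n$, where $W_n$ is $\ell$-regular with at most $\varepsilon n$ points. Then $L(T_n)\ge L(X_n)$. Along a further subsequence, $n^{-1}\sum_{x\in X_n}\delta_x\to\mu'$, where $\mu'\ge\mu$ has mass at most $1+\varepsilon$. Let $p'$ be the corresponding density. Proposition 1(a) bounds the boundary term.

For the interior term, take a cubical grid whose faces are $\mu'$-null, and let $\Omega_j$ be its open cubes contained in $R$. Let $Y_{nj}$ be the periodic extension of $(X_n\cap\Omega_j)/h$. For large $n$ it is $\ell'$-dense, with $\ell'$ depending only on $\ell$ and $d$. Its density tends to $p_j=\mu'(\Omega_j)/|\Omega_j|$, and $\sum_j|\Omega_j|(1+p_j)\le|R|+1+\varepsilon$. Lemmas 6 and 7 give, for every $\delta$-cutoff,

$$\liminf n^\alpha\mathcal A_\chi(X_n)\ge A\sum_j|\Omega_j|p_j^{-\alpha}-\omega(\delta)-C_\chi\Big|R\setminus\bigcup_j\Omega_j\Big|.$$

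Let the mesh of the grid tend to $0$. The step function with values $p_j$ tends to $p'$ almost everywhere in the interior. We pass to the limit by Fatou's lemma if $\alpha>0$. If $-1<\alpha<0$, we use the uniform integrability of the power $-\alpha$ of functions bounded in $L^1$.

Proposition 2, with $\delta\to0$, now gives $\lim n^\rho L(T_n)\ge\mathcal E(p')$. As $\varepsilon\to0$, $p'\to p$ in $L^1(\mathfrak m)$, and the same passage to the limit gives (5.7). In particular, $\liminf n^\rho L_n\ge\mathcal E_*$.

*Upper bound.* Fix $\varepsilon>0$, and let $p_0$ be the constant value of $p_*$ in the interior. Choose a periodic $Y$ of density $p_0$ with $F(Y)\le Ap_0^{-\alpha}+\varepsilon$. Take $W_n$ as above. Take $X_n'$ from Proposition 1(b), with density $p_*+\varepsilon$ on $\partial R$ and $\varepsilon'=\varepsilon$. The set

$$X_n=(hY\cap R)\cup X_n'\cup W_n$$

is regular and has at most $(1+C\varepsilon)n$ points for large $n$. We have $\mathcal A_\chi(X_n)\le\mathcal A_\chi(hY\cap R)$ and $\mathcal B(X_n)\le\mathcal B(X_n'\cup W_n)$. So Lemmas 6 and 7 and Proposition 2 give $\limsup n^\rho L(X_n)\le\mathcal E_*+C\varepsilon$. Since $L_n$ is nonincreasing, replacing $n$ by $\lfloor n/(1+C\varepsilon)\rfloor$ and letting $\varepsilon\to0$ gives $\limsup n^\rho L_n\le\mathcal E_*$.

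*The limiting design.* If $T_n$ is asymptotically optimal, (5.7) gives $\mathcal E(p)\le\mathcal E_*$ for every subsequential limit $\mu$. Hence $p=p_*$. Since $p_*$ has mass $1$, $\mu$ has no singular part, and the whole sequence converges to $p_*\,d\mathfrak m$. □

## 6. Matérn fields

Let $f_0(\lambda)=(a^2+|\lambda|^2)^{-s}$ and $f_1(\lambda)=(b^2+|\lambda|^2)^{-s}$, with $a\ne b$ positive and any real $s>d/2$. These are the spatial versions of the models in Stein (1990). They satisfy (1.1) and (1.2) for $d\neq4$, with $\gamma=\kappa=2$ and $c=s(b^2-a^2)$. Theorem 2 gives the following.

| Dimension | Best attainable behavior | Limiting distribution of the sites |
|---|---|---|
| $d=2$ | $I(R)-\sup_T I(T)\sim M^2/n$ | uniform part plus boundary part |
| $d=3$ | $I(R)-\sup_T I(T)\sim c^2A\lvert R\rvert^{4/3}n^{-1/3}$ | uniform |
| $d\ge5$ | $\sup_T I(T)\sim c^2\lvert A\rvert\,\lvert R\rvert^{4/d}n^{1-4/d}$ | uniform |

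In the plane, the limiting fraction of sites at the boundary is

$$\frac{\int_{\partial R}(\beta w)^{1/2}\,dy}{s|a^2-b^2|A^{1/2}|R|+\int_{\partial R}(\beta w)^{1/2}\,dy}.$$

It lies strictly between $0$ and $1$ for every smooth region and every smoothness $s$. So no sequence of planar designs with a uniform limit is asymptotically optimal. By Theorem 3, a regular grid needs at least order $n^2$ sites to match an optimal design with $n$ sites.

The boundary term disappears on the line. Let $R=[0,1]$, and let $s=p\ge2$ be an integer. Each $\phi\in\mathcal H^p$ equals $(b^2-\partial^2)^p(K_1*\phi)$. It is therefore an $L^2$ function plus derivatives of order less than $p$ of point masses at the endpoints. To an $O(h)$-dense set add $p$ sites sufficiently close to each endpoint. Then $\|Q\phi\|\le Ch^p\|\phi\|_{\mathcal H^p}$. Use this bound in place of the one on $QJ$ in the definition of regularity. In Proposition 2 it gives $\|QB'\|_{\rm HS}^2\le C\delta^{2p-3}n^{-3}$, and the proof of Theorem 2(i) goes through with $\mathcal B=0$ and $\rho=\alpha=3$. Thus $n^3L_n$ has a positive finite limit and optimal designs are asymptotically uniform, which complements Stein's result for $p=1$.

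The theorems also apply to locally optimal designs for estimating one parameter. If the derivative of the log spectral density at $f_1$ is a bounded function $m$ satisfying (1.1), the Fisher information from $X$ is $\frac12\|P_XBP_X\|_{\rm HS}^2$. Replace $\Psi(x)$ by $x^2/4$ and $G$ by $B$. Lemma 1 becomes an identity and the other proofs are unchanged, so the theorems hold with $I$ equal to half the Fisher information. For the Matérn range with the spectral tail held fixed, again $\gamma=2$, and the optimal planar designs are again mixtures. Measurement error and the joint estimation of scale or smoothness are not covered by these results.
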